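\documentclass[12pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\tr}{tr}

\title[Trunk and branch width of shallow neural operators]{The sharp trade-off between trunk and branch width in training shallow neural operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how wide a shallow ReLU neural operator must be for gradient methods to converge at the rate predicted by its Neural Tangent Kernel (NTK). Suppose there are $n_1$ input functions and $n_2$ query points. Let $N=n_1n_2$, and let $\lambda$ be the sum of the least eigenvalues of the two limiting Gram matrices. Xu, Li and Huang proved linear convergence under a condition that requires a trunk width of order at least $N^4/\lambda^4$, whatever the branch width $p$. We replace $N^4$ by $N^2$ for all data, and show that a wide branch lowers the requirement further. For inputs with a bias coordinate and up to logarithms, trunk width $N^2/(\min\{p,n_1\}\lambda^4)$ suffices for gradient flow. For gradient descent it suffices to add $N^2/(\sqrt p\,\lambda^3)$. A lower bound for both methods shows that the first expression is optimal in the worst case, for every $p$, up to an arbitrarily small power of $N$. For fixed query points, a target in the reproducing kernel Hilbert space of the NTK and a wide branch, gradient descent needs a trunk width only nearly linear in $n_1$ and polylogarithmic in $1/\lambda$.
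\end{abstract}

\maketitle

\section{Introduction}

Many tasks in scientific computing require solving one partial differential equation for many coefficients or forcing terms. Neural operators address such tasks by learning the solution map from examples. The operator network of Chen and Chen \cite{CC}, from which DeepONet \cite{Lu} descends, is a sum of $m$ products. In each product, a trunk neuron reads the query point and a branch network with $p$ neurons reads the input function. We call $m$ the trunk width and $p$ the branch width.

The training of this model was analyzed by Xu, Li and Huang \cite{XLH} using the NTK \cite{JGH}. Let there be $n_1$ input functions and $n_2$ query points, and put $N=n_1n_2$. Let $\lambda_0,\tilde\lambda_0$ be the least eigenvalues of the limiting Gram matrices of the trunk and branch weights, and put $\lambda=\lambda_0+\tilde\lambda_0$. Theorems 1 and 2 of \cite{XLH} state that gradient flow and gradient descent converge linearly, at a rate of order $\lambda$, if
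\begin{equation}\label{old}
m=\tilde\Omega\left(\frac{N^4}{\min\{\lambda_0,\tilde\lambda_0\}^2\lambda^2}\right).
\end{equation}
We know of no better bound for this model. Cisneros-Velarde, Shrimali and Banerjee \cite{CSB} treat deep operators with smooth activations, under assumptions along the trajectory. Nguyen and M\"ucke \cite{NM} bound the generalization error of early stopping for a different two-layer operator.

For ordinary two-layer ReLU networks with $N$ arbitrary samples, the width $N^6/\lambda^4$ of Du et al.\ \cite{DZPS} was reduced to $N^4/\lambda^4$ by Song and Yang \cite{SY}. Quadratic widths are known for other initializations \cite{Ng,MOSW}, and better bounds are known for random data \cite{OS,Ra}. These results concern a single width and do not use the product structure of operator data.

In this paper we keep the model, initialization, learning rate and convergence rate of \cite{XLH}, and prove the following.
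\begin{enumerate}
\item For all data and all $p$, the factor $N^4$ in \eqref{old} can be replaced by $N^2$. If the inputs have a bias coordinate, gradient flow needs only
\begin{equation}\label{new}
m=\tilde\Omega\left(\frac{N^2}{\min\{p,n_1\}\,\lambda^4}\right).
\end{equation}
For gradient descent it suffices to add $\tilde\Omega(N^2/(\sqrt p\,\lambda^3))$. This term is dominated by \eqref{new} unless $\lambda^{-2}<p<n_1^2\lambda^2$.
\item The bound \eqref{new} is optimal in the worst case up to $N^\zeta$, for every $\zeta>0$, every $p$ and both methods. Thus branch width substitutes for trunk width in inverse proportion until $p$ reaches $n_1$, and essentially stops helping afterwards.
\item If the query points are fixed and $p$ is large, gradient descent needs only $m=\tilde\Omega(n_1+z^TK^{-1}z)$. Here $z$ is the label vector and $K$ is the limiting NTK matrix. The conditioning of the input functions otherwise affects $m$ only through logarithms.
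\end{enumerate}

Several ingredients are borrowed. The scheme of keeping the Gram matrix near its initial value is from \cite{DZPS,XLH}. Controlling the total displacement of the weights, rather than that of each neuron, follows \cite{OS}. Lower bounding the kernel after discarding some neurons appears in \cite{Ra}, and the quantity $z^TK^{-1}z$ is from \cite{ADHLW}. Our main additions are a frequency decomposition of the changes of activation pattern, a stability estimate in the norm defined by $K$ that separates the two widths, and the construction for the lower bound.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $I\{E\}$ for the indicator of $E$, and $\hat x=x/\|x\|$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For $S\succeq0$ we put $\|v\|_S^2=v^TSv$. We identify $\R^N$ with $\R^{n_1\times n_2}$, so that $\|V\|_{S\otimes S'}^2=\tr(V^TSVS')$. For labels, predictions and residuals, $\|\cdot\|$ always means the Euclidean norm of $\R^N$. We put $\|X\|_{\psi_1}=\inf\{b>0:\E e^{|X|/b}\le2\}$.

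The notation $a\lesssim b$ means $a\le Cb$ with a universal constant $C$. Both $a\lessapprox b$ and $a=\tO(b)$ mean $a\le C\ell^Cb$, where $\ell$ is the logarithm defined in \eqref{par}. The hypothesis $m=\tilde\Omega(b)$ means $m\ge C\ell^Cb$ for a sufficiently large universal $C$.

\section{Preliminaries}

Let $\sigma(t)=\max\{t,0\}$. An input function is represented by its values $u\in\R^q$ at $q$ sensors, and a query point is a vector $y\in\R^d$. The model is
\[
G(u)(y)=\frac1{\sqrt m}\sum_{r=1}^m\left[\frac1{\sqrt p}\sum_{k=1}^p\tilde a_{rk}\sigma(\tilde w_{rk}^Tu)\right]\sigma(w_r^Ty).
\]
The vectors $w_r(0),\tilde w_{rk}(0)$ are standard Gaussian, the $\tilde a_{rk}$ are uniform signs, and all are independent. The signs are not trained. We call $\theta_r=(w_r,\tilde w_{r1},\dots,\tilde w_{rp})$ the $r$-th \emph{block}, and write $\theta=(\theta_1,\dots,\theta_m)$.

The data are fixed nonzero vectors $u_1,\dots,u_{n_1}$ and $y_1,\dots,y_{n_2}$, with labels $z=(z_{ij})$. As in \cite{XLH}, no two $u_i$ are parallel and no two $y_j$ are parallel. We assume $\|u_i\|,\|y_j\|,|z_{ij}|\le1$. By homogeneity, other constant bounds reduce to these after rescaling the data and time. We say that the data \emph{have a bias coordinate} if every $u_i$ and every $y_j$ has the form $(1,x)/\sqrt2$ with $\|x\|\le1$. This is assumed only where stated.

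Let $G(\theta)=(G(u_i)(y_j))_{i,j}$. The loss is $\frac12\|z-G(\theta)\|^2$. Along training we write $G^t=G(\theta(t))$ and $e_t=z-G^t$.

Define $\beta_r\in\R^{n_1}$ and $\tau_r\in\R^{n_2}$ by
\[
(\beta_r)_i=\frac1{\sqrt p}\sum_k\tilde a_{rk}\sigma(\tilde w_{rk}^Tu_i),\qquad(\tau_r)_j=\sigma(w_r^Ty_j).
\]
Their Jacobians are the matrix $\Psi_r$ with rows $p^{-1/2}(\tilde a_{rk}\sigma'(\tilde w_{rk}^Tu_i)u_i^T)_{k\in[p]}$ and the matrix $\Phi_r$ with rows $\sigma'(w_r^Ty_j)y_j^T$. Always $\|\Psi_r\|\le\sqrt{n_1}$ and $\|\Phi_r\|\le\sqrt{n_2}$. Since $G=m^{-1/2}\sum_r\beta_r\tau_r^T$, its Jacobian $J=(J_1,\dots,J_m)$ satisfies
\begin{equation}\label{jac}
\sqrt m\,J_r^TV=\left(\Phi_r^TV^T\beta_r,\ \Psi_r^TV\tau_r\right),\qquad V\in\R^{n_1\times n_2}.
\end{equation}
We write $J^0=J(\theta(0))$.

Each occurrence of $\sigma'(0)$ may take any value in $[0,1]$, and our results hold for all such choices. An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence $\frac d{dt}G(\theta(t))=J\dot\theta$ almost everywhere along any absolutely continuous path, for any choice.

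\section{Continuous Time Analysis}

A \emph{gradient flow} is an absolutely continuous path such that, for almost every $t$, $\dot\theta=J^Te_t$ for some choice of the values $\sigma'(0)$. The set of allowed velocities is nonempty, compact, convex and upper semicontinuous in $\theta$. So gradient flows exist and can be continued while they remain bounded \cite[\S7]{Fi}. The residual satisfies $\dot e_t=-JJ^Te_t$.

For points $x_1,\dots,x_n$ and a standard Gaussian vector $w$, define
\[
A_{jj'}=\E\,\sigma(w^Tx_j)\sigma(w^Tx_{j'}),\qquad B_{jj'}=x_j^Tx_{j'}\,\mathbb P(w^Tx_j\ge0,\ w^Tx_{j'}\ge0).
\]
Let $A_1,B_1$ be these matrices for the $u_i$, and $A_2,B_2$ those for the $y_j$. The limiting Gram matrices of \cite{XLH} are $H^\infty=A_1\otimes B_2$ and $\tilde H^\infty=B_1\otimes A_2$, and
\[
K:=\E\,J^0(J^0)^T=A_1\otimes B_2+B_1\otimes A_2.
\]

\begin{lemma}\label{spec}
Let $x_1,\dots,x_n$ be nonzero, pairwise non-parallel vectors of norm at most one.
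\begin{enumerate}
\item[(a)] $\|\hat x_j-\hat x_{j'}\|\ge\max\{\lambda_{\min}(A),\lambda_{\min}(B)\}$ for $j\ne j'$.
\item[(b)] If $\gamma\in(0,1]$ and $\sin\angle(x_j,x_{j'})\ge\gamma$ for all $j\ne j'$, then
\[\lambda_{\min}(B)\gtrsim\gamma\min_j\|x_j\|^2/\sqrt{\log(en)}.\]
\item[(c)] $\lambda_{\min}(A)\gtrsim\lambda_{\min}(B)^3/\log(en)$.
\item[(d)] $\tr(B^{-1}A)\le2n$.
\end{enumerate}
\end{lemma}

Part (b), and the cubic bound in $\gamma$ that follows from (b) and (c), are known; see \cite[Remark 4.7]{BRS} and the reference there. We include short proofs.

For $a=1,2$, put $\nu_a=\lambda_{\min}(A_a)$ and $\mu_a=\lambda_{\min}(B_a)$. These numbers lie in $(0,1/2]$. We have $\lambda_0=\nu_1\mu_2$, $\tilde\lambda_0=\mu_1\nu_2$ and $K\succeq\lambda I$. Fix $\delta\in(0,1)$, let $\mu=\min\{\mu_1,\mu_2\}$, and set
\begin{equation}\label{par}
\ell=\log\frac{mN}{\lambda\mu\delta},\qquad\varepsilon=\frac1{40\ell},\qquad
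\Lambda=\min\left\{\frac1{\mu_2^3},\frac{n_1}{\lambda\mu^2}\right\}+\frac{n_1}{p\lambda\mu^2}.
\end{equation}
Note that $\ell,\Lambda>1$, and that $\ell$ does not involve $p$, $q$ or $d$.

If a weight $w$ moves by at most $R$, its activation at a unit vector $x$ can change only if $|w^Tx|\le R$. The next lemma bounds the effect of all these changes by two terms. One is quadratic in the displacement. The other has small mean and does not depend on the displacement.

\begin{lemma}\label{flip}
Let $x_1,\dots,x_n$ be unit vectors at mutual distances at least $\gamma\in(0,1]$, and let $0<R_0\le\gamma/(3\sqrt{2\log(en)})$. For $c\in\R^n$ and $R\in[0,\infty]$, put $|c|=(|c_j|)_j$ and
\[
F(w,c,R)=\Big(\sum_j|c_j|\,I\{|w^Tx_j|\le R\}\Big)^2,\qquad g(R)=\min\{1,R^2/R_0^2\}.
\]
\begin{enumerate}
\item[(a)] There are matrices $Q(w)\succeq0$ with $\|Q(w)\|\lesssim n\log(n/R_0)$ such that, for all $w,c,R$,
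\[F(w,c,R)\le32n\|c\|^2g(R)+8|c|^TQ(w)|c|.\]
For standard Gaussian $w$ we have $\|\E Q(w)\|\le7R_0$.
\item[(b)] Let $w_1,c_1,\dots,w_M,c_M$ be independent, with $w_r$ standard Gaussian. Suppose $T>0$ and $\E\exp((\|c_r\|^2-T)_+/T)\le1+1/M$ for all $r$. Let $t\ge1$. With probability at least $1-2e^{-t}$, simultaneously for all $d_1,\dots,d_M\in[0,\infty]$,
\[
\sum_rF(w_r,c_r,d_r)\lesssim R_0\sum_r\E\|c_r\|^2+nT\Big(\sum_rg(d_r)+t\log\frac n{R_0}\Big).
\]
\end{enumerate}
\end{lemma}

This leads to the stability of the Jacobian. For $\rho\ge1$, let $J^{[\rho]}(\theta)$ be $J(\theta)$ with $J_r$ replaced by zero whenever $\|\theta_r-\theta_r(0)\|>\rho$. Put
\[\Lambda_\rho=\Lambda+\frac{n_1\rho^2}{p\lambda\mu^2}.\]

\begin{lemma}\label{stab}
There are universal constants $C_0,C_1\ge1$ with the following property. Fix $D\ge\sqrt N$ and $\rho\ge1$, and suppose $m\ge C_0\ell^{C_0}D^2n_2\Lambda_\rho$. Then with probability at least $1-\delta$, the following hold for all $V$ and all $\theta$ with $\|\theta-\theta(0)\|\le D$.
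\begin{enumerate}
\item[(i)] $\|G^0\|$ and $\|G^0\|_{K^{-1}}$ are at most $C_1\ell\sqrt N$.
\item[(ii)] $(1-\varepsilon)K\preceq J^0(J^0)^T\preceq(1+\varepsilon)K$.
\item[(iii)] $\|(J^{[\rho]}(\theta)-J^0)^TV\|\le\varepsilon\|V\|_K$.
\item[(iv)] If $\|\theta_r-\theta_r(0)\|\le\rho$, then $\|J_r(\theta)^TV\|\le\big(C_1\sqrt{\ell N/(\lambda m)}+\rho/D\big)\|V\|_K$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{GF}
If $m=\tilde\Omega(Nn_2\Lambda/\lambda)$, then with probability at least $1-\delta$, every gradient flow extends to all times and satisfies
\[\|z-G^t\|^2\le\exp(-\lambda t)\|z-G^0\|^2\qquad(t\ge0).\]
\end{theorem}

\textbf{Proof Sketch:} Deleting blocks can only decrease $JJ^T$. So Lemma \ref{stab} with $\rho=1$ gives $JJ^T\succeq\lambda I/2$ on a ball of radius $D$. Inside this ball the flow has length at most $\sqrt{2/\lambda}\,\|e_0\|$, so it never leaves if $D$ is a large multiple of $\ell\sqrt{N/\lambda}$. Complete proofs of all statements are in the Appendix.

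\begin{remark}
The branch width enters through the covariance of $\beta_r$ and the Gram matrix of $\Psi_r$. Up to logarithms, these are bounded by their infinite-width limits plus an error proportional to $n_1/p$. The limits can have norm of order $n_1$, but they are also Kronecker factors of $K$. Measuring perturbations in $\|\cdot\|_K$ therefore avoids paying for that norm.
\end{remark}

\section{Discrete Time Analysis}

Gradient descent is the iteration $\theta(t+1)=\theta(t)+\eta J(\theta(t))^Te_t$. Here the width can be adapted to the labels through
\[\mathcal E=N+z^TK^{-1}z\le2N/\lambda.\]

\begin{theorem}\label{GD}
Suppose that
\[m=\tilde\Omega\left(\mathcal E\Big(n_2\Lambda+\frac N{\sqrt p\,\lambda\mu}\Big)\right).\]
Then with probability at least $1-\delta$, for every $0<\eta\le1/\|K\|$ and every integer $t\ge0$,
\[\|z-G^t\|^2\le\left(1-\frac{\eta\lambda}2\right)^t\|z-G^0\|^2.\]
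\end{theorem}

Since $\|K\|\le\|H^\infty\|+\|\tilde H^\infty\|$, this covers the learning rates of \cite{XLH}. The proof is an induction on the following condition.

\begin{condition}\label{cond}
At iteration $s$, we have $\|\theta(s)-\theta(0)\|\le D$ and $\max_r\|\theta_r(s)-\theta_r(0)\|\le\rho$, where
\[D=24C_1\ell^2\sqrt{\mathcal E},\qquad\rho=1+C_1D\sqrt{\ell N/(\lambda m)}.\]
\end{condition}

\begin{lemma}\label{rec}
Suppose the conclusions of Lemma \ref{stab} hold for these $D$ and $\rho$. Let $0<\eta\le1/\|K\|$, and suppose Condition \ref{cond} holds for $s=0,\dots,t$. Then $\|e_{s+1}\|^2\le(1-\eta\lambda/2)\|e_s\|^2$ for $s<t$, and
\[\eta\sum_{s=0}^t\|e_s\|_K\le6\ell\|e_0\|_{K^{-1}}\le D/2.\]
\end{lemma}

\textbf{Proof Sketch:} The residual follows the recursion with matrix $I-\eta K$, up to a relative error of order $\varepsilon$. The bound $\eta\sum_s\|K(I-\eta K)^s\|\le3\ell$ lets us absorb this error, which gives Lemma \ref{rec}. Lemma \ref{stab} turns the last display into Condition \ref{cond} at time $t+1$. Note that $\rho$ may be large, so individual blocks need not stay close to their initial values.

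The bounds announced in the Introduction are special cases of the two theorems.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item[(a)] For all data and all $p$, the conclusions of Theorems \ref{GF} and \ref{GD} hold if
\[m=\tilde\Omega\left(\frac{N^2}{\min\{\lambda_0,\tilde\lambda_0\}^2\lambda^2}\right).\]
\item[(b)] If the data have a bias coordinate, the conclusion of Theorem \ref{GF} holds under \eqref{new}. That of Theorem \ref{GD} holds if
\[m=\tilde\Omega\left(\frac{N^2}{\min\{p,n_1\}\lambda^4}+\frac{N^2}{\sqrt p\,\lambda^3}\right).\]
\item[(c)] For all data, if $p\ge n_1^2/(\lambda\mu)^2$, the conclusion of Theorem \ref{GD} holds if
\[m=\tilde\Omega\big((N+z^TK^{-1}z)\,n_2/\mu_2^3\big).\]
\end{enumerate}
\end{corollary}

\begin{remark}
The factor $n_2/\mu_2^3$ in (c) depends only on the query points. If the labels are values of an operator $G^*$ in the reproducing kernel Hilbert space $\mathcal H$ of the limiting NTK, then $z^TK^{-1}z\le\|G^*\|_{\mathcal H}^2$. For fixed query points and target, the required trunk width is then $n_1$ times a polylogarithmic factor. In contrast, \eqref{old} requires at least $n_1^4/\lambda^4$.
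\end{remark}

\section{Optimality of the Width}

We now construct data for which \eqref{new} is necessary. Let $\kappa\ge2$ be an integer and $M\ge2$ an even integer. For $\alpha\in\{0,\dots,M-1\}^\kappa$, put
\[\xi_\alpha=\frac\alpha{M\sqrt\kappa},\qquad\chi_\alpha=(-1)^{\alpha_1+\dots+\alpha_\kappa}.\]
Then $\|\xi_\alpha\|\le1$, $\sum_\alpha\chi_\alpha=0$ and $\sum_\alpha\chi_\alpha\xi_\alpha=0$. A neuron with a random direction is almost uncorrelated with $\chi$, whatever its bias.

\begin{lemma}\label{alt}
Let $S_M(v)=\sup_{b\in\R}|\sum_\alpha\chi_\alpha\sigma(b+v^T\xi_\alpha)|$. Then $S_M$ is positively homogeneous and $M^\kappa$-Lipschitz. For standard Gaussian $v\in\R^\kappa$,
\[\E[(1+\|v\|)S_M(v)]\le C_\kappa M^2,\qquad\E S_M(v)^2\le C_\kappa M^{\kappa+2},\]
where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

Take two such grids, with sides $M_1$ and $M_2$, so that $n_1=M_1^\kappa$ and $n_2=M_2^\kappa$. For $h\in(0,1]$, define
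\begin{equation}\label{data}
u_\alpha=(1,\xi^{(1)}_\alpha)/\sqrt2,\qquad y_\alpha=(1,h\xi^{(2)}_\alpha)/\sqrt2,\qquad z=\chi^{(1)}\otimes\chi^{(2)}.
\end{equation}
These data have a bias coordinate and labels $\pm1$.

\begin{theorem}\label{LB}
Let $\zeta\in(0,1)$ and $\kappa=\lceil20/\zeta\rceil$. There are $c\in(0,1)$ and $C\ge1$, depending only on $\zeta$, such that the following holds for all even $M_1,M_2\ge2$, all $p\ge1$ and all $0<h\le cN^{-C}$. The data \eqref{data} satisfy $cN^{-\zeta}h\le\lambda\le h$. If
\begin{equation}\label{window}
\lambda^{-3}\le m\le\frac{c\,N^{2-\zeta}}{\min\{p,n_1\}\,\lambda^4},
\end{equation}
then with probability at least $0.9$, no gradient flow and no gradient descent with $0<\eta\le1/\|K\|$ satisfies
\begin{equation}\label{slow}
\|z-G^t\|^2\le\exp(-\lambda s/N)\|z-G^0\|^2\quad\text{for all }t.
\end{equation}
Here $s$ is the elapsed time: $s=t$ for the flow and $s=\eta t$ for gradient descent.
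\end{theorem}

\textbf{Proof Sketch:} The query points form a cluster of size $h$. A trunk neuron correlates with $\chi^{(2)}$ only if its hyperplane cuts this cluster, and we show that essentially only a fraction $h$ of the neurons ever do so. Ignoring small powers of $N$, Lemma \ref{alt} bounds the correlation of such a neuron by $h$, and that of its branch by $\sqrt{\min\{p,n_1\}}$. So $\langle z,G^t\rangle$ stays below about $h^2\sqrt{m\min\{p,n_1\}}$, whereas fitting the labels requires it to approach $N$.

\begin{remark}
The range \eqref{window} is nonempty, and \eqref{slow} is weaker than the conclusions of Theorems \ref{GF} and \ref{GD}. For $h=cN^{-C}$ and fixed $\delta$, all logarithms are of order $\log N$, and the second term in Corollary \ref{cor}(b) is dominated by the first. So the upper and lower bounds agree up to $N^\zeta$ and powers of $\log N$, for both methods and every $p$. Letting $h\to0$ shows that the exponent of $\lambda$ cannot be lowered, even at the cost of a larger power of $N$.
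\end{remark}

\section{Conclusion and Future Work}

For inputs with a bias coordinate, the worst-case trunk width for convergence at the NTK rate is $N^2/(\min\{p,n_1\}\lambda^4)$, up to logarithms and an arbitrarily small power of $N$. For gradient descent our upper bound is larger in the range $\lambda^{-2}<p<n_1^2\lambda^2$, and we do not know whether this is necessary. The lower bound uses data with $\lambda$ polynomially small in $N$. It leaves room for smaller widths on well-conditioned data, and it does not exclude much slower convergence. We have not treated the physics-informed loss of \cite{XLH} or deep branch and trunk networks.

\section*{Appendix}

We use the following observation twice. Let $x_1,\dots,x_n$ be unit vectors at mutual distances at least $\gamma$. For each $j$, at most one $j'$ has $\|x_j+x_{j'}\|<\gamma/2$. Also $2\sin\angle(x,x')=\|x-x'\|\|x+x'\|$, and one of these two factors is at least $\sqrt2$. Hence, for each $j$,
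\begin{equation}\label{sep}
\sin\angle(x_j,x_{j'})\ge\gamma/3\quad\text{for all }j'\ne j\text{ with at most one exception.}
\end{equation}

\section{Proof of Continuous Time Analysis}

\subsection{Proof of Lemma \ref{spec}}
\begin{proof}
(a) Let $\gamma=\|\hat x_j-\hat x_{j'}\|=2\sin(\vartheta/2)$ with $\vartheta\in[0,\pi]$. Let $v$ have entries $1/\|x_j\|$ and $-1/\|x_{j'}\|$ at $j$ and $j'$, and zeros elsewhere. Then $\|v\|^2\ge2$, while
\[v^TAv\le\gamma^2\le2\gamma,\qquad v^TBv=1-\cos\vartheta+\frac\vartheta\pi\cos\vartheta\le\frac{\gamma^2}2+\frac\gamma2\le2\gamma.\]

For the other parts, let $P_l\succeq0$ have entries $\|x_j\|\|x_{j'}\|(\hat x_j^T\hat x_{j'})^l$. For unit vectors with inner product $t$, the kernel of $A$ is $a(t)=\frac1{2\pi}(\sqrt{1-t^2}+t(\pi-\arccos t))$, and that of $B$ is $ta'(t)=\frac t4+\frac{t\arcsin t}{2\pi}$. By the power series of $\arcsin$,
\[A=\sum_{l\ge0}a_lP_l,\qquad B=\sum_{l\ge1}la_lP_l,\]
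where $a_l\ge0$, $a_0=2a_2=\frac1{2\pi}$, and $\sum_{l>L}la_l$ is of exact order $L^{-1/2}$ for $L\ge1$.

(b) For $l>L=2\log(en)/\gamma^2$ and $j\ne j'$, we have $|\hat x_j^T\hat x_{j'}|^l\le1/(2n)$. Diagonal dominance gives $P_l\succeq\frac12\min_j\|x_j\|^2I$. Sum over $l>L$.

(c) Put $\gamma=\lambda_{\min}(B)$. By (a) and \eqref{sep}, $\|P_l\|\le2+n(1-\gamma^2/9)^{l/2}\le3$ for $l\ge18\log(en)/\gamma^2$. For $L=C\log(en)/\gamma^2$ with $C$ large, it follows that $B\preceq LA+(\gamma/2)I$. Thus $A\succeq\gamma I/(2L)$.

(d) We have $A-a_0P_0\preceq B$. The matrix $S=\sum_jv_j\|x_j\|\hat x_j\hat x_j^T$ has rank at most $n$, so
\[v^TP_0v=(\tr S)^2\le n\|S\|_F^2=n\,v^TP_2v.\]
Hence $a_0P_0\preceq nB$. As $P_0$ has rank one, $\tr(B^{-1}a_0P_0)\le n$. Adding the two contributions gives (d).
\end{proof}

\subsection{Proof of Lemma \ref{flip}}
\begin{proof}
(a) For $0<R\le R_0$, consider a Gaussian bump and its high-frequency part:
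\[
\phi_R(t)=e^{-t^2/(2R^2)}=\int_\R e^{i\omega t}\frac{Re^{-R^2\omega^2/2}}{\sqrt{2\pi}}d\omega,\qquad
f_R(t)=\int_{|\omega|>1/R_0}e^{i\omega t}\frac{Re^{-R^2\omega^2/2}}{\sqrt{2\pi}}d\omega.
\]
The function $f_R$ is real, $|f_R|\le1$, and $|\phi_R-f_R|\le R/R_0$. Therefore
\begin{equation}\label{split}
I\{|t|\le R\}\le2\phi_R(t)\le2R/R_0+2f_R(t).
\end{equation}

Let $v_R(w)=(f_R(w^Tx_j))_j$. We claim that $\|\E v_Rv_R^T\|\le3R$. By Plancherel's theorem,
\[\E f_R(w^Tx_j)^2\le(2\pi)^{-1/2}\int\phi_R^2\le R,\]
so every entry of the matrix is at most $R$ in absolute value. If the angle $\vartheta$ between $x_j$ and $x_{j'}$ has $\sin\vartheta\ge\gamma/3$, then
\begin{align*}
|\E f_R(w^Tx_j)f_R(w^Tx_{j'})|
&\le\frac{R^2}{2\pi}\int_{|\omega|>1/R_0}\int_\R e^{-[(\omega'+\omega\cos\vartheta)^2+\omega^2\sin^2\vartheta]/2}\,d\omega'd\omega\\
&\le\frac{R^2}{\sin\vartheta}\exp\left(-\frac{\sin^2\vartheta}{2R_0^2}\right)\le\frac Rn.
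\end{align*}
By \eqref{sep}, each absolute row sum is at most $3R$. This proves the claim.

Let $L$ be the least integer with $4^{-L}\le R_0/n$, and put
\[Q(w)=R_0I+\sum_{l=0}^Lv_{2^{-l}R_0}(w)v_{2^{-l}R_0}(w)^T.\]
Then $\|\E Q\|\le7R_0$ and $\|Q\|\le R_0+n(L+1)\lesssim n\log(n/R_0)$.

If $R>R_0$, the required inequality follows from $F\le n\|c\|^2$. Otherwise, choose the largest $l\le L$ with $R':=2^{-l}R_0\ge R$. Then $(R'/R_0)^2\le4g(R)+R_0/n$. By \eqref{split},
\[F(w,c,R)\le8n\|c\|^2(R'/R_0)^2+8(|c|^Tv_{R'}(w))^2\le32n\|c\|^2g(R)+8|c|^TQ(w)|c|.\]

(b) Let $b=Cn\log(n/R_0)\ge n$ be a bound for $\|Q\|$. Put $Z_r=|c_r|^TQ(w_r)|c_r|$ and $X_r=(\|c_r\|^2-T)_+$. Then $\E Z_r\le7R_0\E\|c_r\|^2$ and $Z_r\le\min\{Z_r,bT\}+bX_r$. By (a),
\[F(w_r,c_r,d_r)\le32nTg(d_r)+40bX_r+8\min\{Z_r,bT\}.\]
Since $\E\exp(\sum_rX_r/T)\le e$, we have $\sum_rX_r\le T(1+t)$ except with probability $e^{-t}$. Since $e^x\le1+2x$ on $[0,1]$, the exponential Markov inequality also gives
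\[\sum_r\min\{Z_r,bT\}\le2\sum_r\E Z_r+bTt\]
except with probability $e^{-t}$. Neither event involves the $d_r$.
\end{proof}

\subsection{Proof of Lemma \ref{stab}}
\begin{proof}
Throughout, $\|V\|_K\le1$. Unprimed quantities are evaluated at initialization and primed ones at $\theta$. Put
\[\Delta_r=\|\theta_r-\theta_r(0)\|,\qquad\Xi=\frac{D^2n_2\Lambda_\rho}m,\qquad\varsigma=\frac{n_1}p+\lambda\mu^2.\]
No implied constant below depends on $C_0$. So by choosing $C_0$ last, we can make any quantity that is $\tO(\Xi)$ smaller than a prescribed multiple of $\varepsilon^2$.

Let $R_a=c_0\varepsilon^2\mu_a$, where $c_0\in(0,1)$ is a universal constant fixed in Step 3. By Lemma \ref{spec}(a), Lemma \ref{flip} applies to the $\hat u_i$ with $R_0=R_1$ and to the $\hat y_j$ with $R_0=R_2$.

The formula for $K$, the bounds $\|A_1\|,\|B_1\|\le n_1$, and Lemma \ref{spec}(c) give
\begin{equation}\label{norms}
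\begin{gathered}
\|V\|_F^2\le1/\lambda,\qquad\varsigma\|V\|_F^2\le2\mu^2\Lambda,\qquad\|V\|_{I\otimes A_2}^2\le1/\mu_1,\\
\|V\|_{A_1\otimes I}^2\le\min\{1/\mu_2,n_1/\lambda\}\le\mu_2^2\Lambda,\\
\mu_1\|V\|_F^2\le\|V\|_{B_1\otimes I}^2\le\min\{1/\nu_2,n_1/\lambda\}\lessapprox\Lambda.
\end{gathered}
\end{equation}

\emph{Step 1: the branch networks.} Let $U$ have rows $u_i^T$, and let $Q$ be given by Lemma \ref{flip} for the $\hat u_i$. Define
\[\hat A_r=\frac1p\sum_k\sigma(U\tilde w_{rk})\sigma(U\tilde w_{rk})^T,\qquad\hat B_r=\Psi_r\Psi_r^T,\qquad\hat Q_r=\frac1p\sum_kQ(\tilde w_{rk}).\]
Let $\bar A,\bar B$ be the averages of $\hat A_r,\hat B_r$ over $r$. All these matrices depend only on the branch weights. Each is an average of independent positive semidefinite matrices whose norms have $\psi_1$-norm $\tO(n_1)$.

Apply Lemma \ref{matrix} with $M=p$ and with $M=mp$, noting that $n_1e^{-2\ell}\le\lambda\mu^2/m$. Except with probability $5\delta/20$, for all $r$,
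\begin{gather}
\hat A_r\preceq2A_1+\tO(\varsigma)I,\qquad\hat B_r\preceq2B_1+\tO(\varsigma)I,\qquad\|\hat Q_r\|\lessapprox\mu_1+\varsigma,\label{each}\\
\pm(\bar A-A_1)\preceq\tfrac\varepsilon8A_1+\tO(\varsigma/m)I,\qquad\pm(\bar B-B_1)\preceq\tfrac\varepsilon8B_1+\tO(\varsigma/m)I.\label{avg}
\end{gather}
Whenever we condition on the branch weights, we assume that they satisfy these bounds.

Suppose $\Delta_r\le\rho$. For $x\in\R^{n_1}$, Lemma \ref{flip}(a) gives
\begin{equation}\label{branchflip}
\|(\Psi_r'-\Psi_r)^Tx\|^2\le\frac1p\sum_kF(\tilde w_{rk},x,\|\tilde w_{rk}'-\tilde w_{rk}\|)\le\Big(\frac{32n_1\rho^2}{pR_1^2}+8\|\hat Q_r\|\Big)\|x\|^2.
\end{equation}
Apply this to the columns of $V$, and use \eqref{norms} and \eqref{each}. We get the first bound in
\begin{equation}\label{lip}
\|(\Psi_r')^TV\|_F^2\lessapprox\Lambda_\rho,\qquad\|V^T(\beta_r'-\beta_r)\|^2\lessapprox\Lambda_\rho\Delta_r^2\qquad(\Delta_r\le\rho).
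\end{equation}
The second follows by integrating along the segment from $\theta_r(0)$ to $\theta_r$.

Given the branch weights, $V^T\beta_r$ is a sum of fixed vectors with independent signs. Lemma \ref{tails}(a), \eqref{norms} and \eqref{each} give, conditionally,
\begin{equation}\label{subg}
\big\|\,\|V^T\beta_r\|^2\big\|_{\psi_1}\lesssim\E\|V^T\beta_r\|^2=\|V\|_{\hat A_r\otimes I}^2\lessapprox\mu_2^2\Lambda.
\end{equation}

\emph{Step 2: initialization.} By Lemmas \ref{tails}(b) and \ref{matrix}, except with probability $4\delta/20$,
\begin{equation}\label{init}
\begin{gathered}
\max_r\|\beta_r\|^2\lesssim n_1\ell,\qquad\max_r\|\tau_r\|^2\lesssim n_2\ell,\qquad\|G^0\|\lesssim\ell\sqrt N,\\
\frac1m\sum_r\tau_r\tau_r^T\preceq2A_2+\tO(n_2/m)I.
\end{gathered}
\end{equation}

Condition on the branch weights only. The matrices $X_r=mK^{-1/2}J_rJ_r^TK^{-1/2}$ are then independent. Let $V_1,\dots,V_N$ be an orthonormal basis for $\|\cdot\|_K$. By \eqref{jac},
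\[\|X_r\|\le\tr X_r\le\sum_{l=1}^N\left(n_2\|V_l^T\beta_r\|^2+\|\Psi_r^TV_l\|_F^2\|\tau_r\|^2\right).\]
By \eqref{lip} and \eqref{subg}, this has $\psi_1$-norm $\tO(Nn_2\Lambda_\rho)=\tO(m\Xi)$. The average of the conditional means of the $X_r$ is
\[K^{-1/2}(\bar A\otimes B_2+\bar B\otimes A_2)K^{-1/2}.\]
By \eqref{avg}, it differs from $I$ in norm by at most $\varepsilon/8+\tO(n_2\varsigma/(m\lambda))\le\varepsilon/8+\tO(\Xi)$. Lemma \ref{matrix} now proves (ii), except with probability $\delta/20$.

Next put $t_r=\tr(K^{-1}(\hat A_r\otimes\tau_r\tau_r^T))$. By \eqref{subg}, $t_r\lessapprox N\Lambda\|\tau_r\|^2$. By \eqref{avg}, $\bar A\otimes A_2\preceq2A_1\otimes A_2+K$. Moreover, Lemma \ref{spec}(d) gives
\[\tr(K^{-1}(A_1\otimes A_2))\le n_1\tr(B_2^{-1}A_2)\le2N.\]
So Lemma \ref{matrix} in dimension one yields $\frac1m\sum_rt_r\le11N$, except with probability $\delta/20$. Given all the Gaussian weights, $K^{-1/2}G^0$ is a sum with independent signs, and its second moment is $\frac1m\sum_rt_r$. Lemma \ref{tails}(a) gives $\|G^0\|_{K^{-1}}^2\lesssim\ell N$, except with probability $\delta/20$. This proves (i).

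\emph{Step 3: changes of activation pattern.} Call block $r$ \emph{deleted} if $\Delta_r>\rho$, and for a deleted block set $\Phi_r'=0$. Define
\[
\mathcal T_1(V)^2=\sup\frac1m\sum_r\|(\Phi_r'-\Phi_r)^TV^T\beta_r\|^2,\qquad
\mathcal T_2(V)^2=\sup\frac1m\sum_{\Delta_r\le\rho}\|(\Psi_r'-\Psi_r)^TV\tau_r\|^2.
\]
The suprema range over $\|\theta-\theta(0)\|\le D$ and all choices of $\sigma'(0)$. Both $\mathcal T_1$ and $\mathcal T_2$ are seminorms. The unit sphere of $\|\cdot\|_K$ has a $1/2$-net of size at most $5^N$, and the maximum of a seminorm on the sphere is at most twice its maximum on the net. Fix $V$ in the net, and take $t=CN\ell$ with $2\cdot5^Ne^{-t}\le\delta/20$.

For $\mathcal T_1$, condition on the branch weights and put $c_r=V^T\beta_r$. Let $d_r=\infty$ for deleted blocks and $d_r=\|w_r'-w_r\|$ otherwise. The $r$-th summand is at most $F(w_r,c_r,d_r)$, and $\sum_rg(d_r)\le D^2/R_2^2$.

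Let $b\lessapprox\mu_2^2\Lambda$ bound the $\psi_1$-norms in \eqref{subg}, and put $T=b\log(2m)\ge b$. Then
\[\E\exp((\|c_r\|^2-T)_+/T)\le1+2e^{-T/b}=1+1/m.\]
Lemma \ref{flip}(b), followed by \eqref{avg} and \eqref{norms}, gives
\[
\mathcal T_1(V)^2\le CR_2\|V\|_{\bar A\otimes I}^2+\tO\Big(\frac{n_2\mu_2^2\Lambda}m\Big(\frac{D^2}{\mu_2^2}+N\Big)\Big)\le2Cc_0\varepsilon^2+\tO(\Xi).
\]

For $\mathcal T_2$, condition instead on trunk weights that satisfy the two bounds on the $\tau_r$ in \eqref{init}. Use the first inequality in \eqref{branchflip}. Apply Lemma \ref{flip}(b) to all $mp$ branch neurons, with the now deterministic vectors $c_{rk}=V\tau_r$ and with $T=Cn_2\ell/\lambda\ge\max_{r,k}\|c_{rk}\|^2$. Together with \eqref{init} and \eqref{norms}, this gives
\[
\mathcal T_2(V)^2\le\frac{CR_1}m\sum_r\|V\tau_r\|^2+\tO\Big(\frac N{mp\lambda}\Big(\frac{D^2}{\mu_1^2}+N\Big)\Big)\le2Cc_0\varepsilon^2+\tO(\Xi).
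\]

The constant $C$ in these two bounds does not depend on $c_0$. Choose $c_0$ small and then $C_0$ large. Except with probability $2\delta/20$, both seminorms are at most $\varepsilon/4$ on the whole unit ball.

\emph{Step 4: conclusion.} For a block that is not deleted, write
\begin{align*}
(\Phi_r')^TV^T\beta_r'-\Phi_r^TV^T\beta_r&=(\Phi_r'-\Phi_r)^TV^T\beta_r+(\Phi_r')^TV^T(\beta_r'-\beta_r),\\
(\Psi_r')^TV\tau_r'-\Psi_r^TV\tau_r&=(\Psi_r'-\Psi_r)^TV\tau_r+(\Psi_r')^TV(\tau_r'-\tau_r).
\end{align*}
By \eqref{lip} and $\|\tau_r'-\tau_r\|\le\sqrt{n_2}\Delta_r$, the last term of each line has squared norm $\tO(n_2\Lambda_\rho\Delta_r^2)$.

For a deleted block, the trunk component is already included in $\mathcal T_1$. Its branch component satisfies $\|\Psi_r^TV\tau_r\|^2\lessapprox n_2\Lambda_\rho\le n_2\Lambda_\rho\Delta_r^2$. Summing over $r$, we obtain
\[\|(J^{[\rho]}(\theta)-J^0)^TV\|\le\mathcal T_1(V)+\mathcal T_2(V)+\tO(\sqrt\Xi)\le\varepsilon,\]
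which is (iii).

Finally, if $\Delta_r\le\rho$, then \eqref{jac}, \eqref{lip} and \eqref{init} give
\[\sqrt m\|J_r(\theta)^TV\|\le\sqrt{n_2}\|V\|_F\|\beta_r\|+\tO\big(\rho\sqrt{n_2\Lambda_\rho}\big)\le C_1\sqrt{\ell N/\lambda}+\rho\sqrt m/D.\]
This is (iv). The failure probabilities add up to less than $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{GF}}
\begin{proof}
Apply Lemma \ref{stab} with $\rho=1$ and $D=4C_1\ell\sqrt{N/\lambda}$. Its hypothesis holds because $\Lambda_1\le2\Lambda$. While the flow lies in the ball of radius $D$, (ii) and (iii) give
\[\|J^Te_t\|\ge\|(J^{[1]})^Te_t\|\ge(1-2\varepsilon)\|e_t\|_K\ge\sqrt{\lambda/2}\,\|e_t\|.\]
Thus $\frac d{dt}\|e_t\|^2=-2\|J^Te_t\|^2\le-\lambda\|e_t\|^2$ almost everywhere. If the residual vanishes, the flow is stationary from then on. Before that time,
\[\|\dot\theta\|=\|J^Te_t\|\le\sqrt{\frac2\lambda}\frac{\|J^Te_t\|^2}{\|e_t\|}=-\sqrt{\frac2\lambda}\frac d{dt}\|e_t\|.\]
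By (i), $\|e_0\|\le2C_1\ell\sqrt N$. So the length of the path is at most $\sqrt{2/\lambda}\|e_0\|<D$. The flow never reaches the boundary of the ball, and the theorem follows.
\end{proof}

\section{Proof of Discrete Time Analysis}

\subsection{Proof of Lemma \ref{rec}}
\begin{proof}
Let $s<t$, and let $\bar J$ be the average of $J$ over the segment from $\theta(s)$ to $\theta(s+1)$. Then
\begin{equation}\label{exact}
e_{s+1}=e_s-\eta K_se_s,\qquad K_s:=\bar J\,J(\theta(s))^T.
\end{equation}
The set described in Condition \ref{cond} is convex, and $J^{[\rho]}=J$ on it. By Lemma \ref{stab}(ii) and (iii),
\[\|K^{-1/2}(K_s-K)K^{-1/2}\|\le\varepsilon+2\varepsilon\sqrt{1+\varepsilon}+\varepsilon^2\le4\varepsilon\le0.1.\]
Therefore
\[\|e_{s+1}\|^2\le\|e_s\|^2-\eta\big(1.8-1.21\,\eta\|K\|\big)\|e_s\|_K^2\le(1-\eta\lambda/2)\|e_s\|^2.\]

For the second claim, put $\gamma_s=\|K(I-\eta K)^s\|$. The spectrum of $\eta K$ lies in $(0,1]$. It is covered by at most $1+\log_2(\|K\|/\lambda)$ intervals $[x_0,2x_0]$ with $x_0\le1$. For an eigenvalue $x$ in such an interval, $x(1-x)^s\le2x_0(1-x_0)^s$, and the right side sums to $2$ over $s\ge0$. Since $\|K\|\le\tr K\le N/2$, we get
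\[\eta\sum_{s\ge0}\gamma_s\le2\log_2(N/\lambda)\le3\ell.\]

Write $e_{s+1}=(I-\eta K)e_s+f_s$, where $\|f_s\|_{K^{-1}}\le4\varepsilon\eta\|e_s\|_K$. Iterating gives, for $s\le t$,
\[\|e_s\|_K\le\gamma_s\|e_0\|_{K^{-1}}+4\varepsilon\eta\sum_{j<s}\gamma_{s-1-j}\|e_j\|_K.\]
Hence $S=\eta\sum_{s\le t}\|e_s\|_K$ satisfies $S\le3\ell\|e_0\|_{K^{-1}}+12\ell\varepsilon S$. As $12\ell\varepsilon<1/2$, we obtain $S\le6\ell\|e_0\|_{K^{-1}}$. Finally, $\|e_0\|_{K^{-1}}\le2C_1\ell\sqrt{\mathcal E}$ by Lemma \ref{stab}(i).
\end{proof}

\subsection{Proof of Theorem \ref{GD}}
\begin{proof}
For $D$ and $\rho$ as in Condition \ref{cond},
\[D^2n_2\Lambda_\rho\lessapprox\mathcal En_2\Lambda+\frac1m\left(\frac{\mathcal EN}{\sqrt p\,\lambda\mu}\right)^2.\]
So the hypothesis on $m$ allows us to apply Lemma \ref{stab}. Its event does not depend on $\eta$.

Condition \ref{cond} holds at time zero. Suppose it holds up to time $t$. Lemma \ref{stab}(ii) and (iii) give $\|J(\theta(s))^Te_s\|\le2\|e_s\|_K$ for $s\le t$. By Lemma \ref{rec}, $\|\theta(t+1)-\theta(0)\|\le D$. By Lemma \ref{stab}(iv),
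\[\|\theta_r(t+1)-\theta_r(0)\|\le\left(C_1\sqrt{\frac{\ell N}{\lambda m}}+\frac\rho D\right)\frac D2\le\rho.\]
Thus the condition holds at all times, and Lemma \ref{rec} gives the rate.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
(a) Use $\Lambda\le2n_1/(\lambda\mu^2)$, $\mathcal E\le2N/\lambda$ and $\mu\ge\min\{\lambda_0,\tilde\lambda_0\}$.

(b) We have $\lambda\le\max\{\mu_a,\nu_a\}$ for $a=1,2$. By Lemma \ref{spec}(a), the normalized points of each family are at mutual distances at least $\lambda$. Their inner products are nonnegative, so the sines of their angles are at least $\lambda/\sqrt2$. The original points have norm at least $1/\sqrt2$, so Lemma \ref{spec}(b) gives $\mu\gtrsim\lambda/\sqrt\ell$. Hence
\[n_2\Lambda\lessapprox\frac{n_2}{\lambda^3}\left(1+\frac{n_1}p\right)\le\frac{2N}{\min\{p,n_1\}\lambda^3}.\]
Substitute these bounds into the two theorems.

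(c) For such $p$, we have $\Lambda\le2\mu_2^{-3}$ and $N/(\sqrt p\,\lambda\mu)\le n_2$.
\end{proof}

\section{Proof of Optimality of the Width}

\subsection{Proof of Lemma \ref{alt}}
\begin{proof}
Homogeneity and the Lipschitz bound are immediate, and $S_M(0)=0$. Put $f(x)=\sum_{j=0}^{M-1}(-1)^je^{ijx}$. Since $M$ is even,
\[|f(x)|\le\min\{M,\ 1/|\cos(x/2)|,\ M^2|x|\}.\]
We have $\sigma(t)=\frac t2+\frac1\pi\int_0^\infty\omega^{-2}(1-\cos\omega t)\,d\omega$, and $\chi$ annihilates affine functions. Therefore
\[S_M(v)\le\frac1\pi\int_0^\infty\prod_{l=1}^\kappa\left|f\left(\frac{\omega v_l}{M\sqrt\kappa}\right)\right|\frac{d\omega}{\omega^2}.\]

The function $|f|$ is at most $\sqrt2$ on $[-\pi/2,\pi/2]$. It is $2\pi$-periodic with mean at most $C\log(2M)$. So its average over any interval $[-x,x]$ is at most $b_1=C'\log(2M)$. A centered Gaussian law is a mixture of uniform laws on such intervals. Hence, for $j=1,2$, each factor in the product has $L^j$-norm at most $\min\{b_j,M\omega\}$, where $b_2=\sqrt{Mb_1}$.

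The factors are independent. By Minkowski's inequality,
\[\|S_M\|_{L^j}\le\frac{b_j^{\kappa-2}}\pi\int_0^\infty\min\{b_j,M\omega\}^2\frac{d\omega}{\omega^2}\le Mb_j^{\kappa-1}.\]
The case $j=2$ gives the second claim. For the first, use $S_M(v)\le M^\kappa\|v\|$ to get
\[\E[(1+\|v\|)S_M]\le(1+\sqrt M)Mb_1^{\kappa-1}+M^\kappa\,\E\big[\|v\|^2I\{\|v\|>\sqrt M\}\big]\le C_\kappa M^2.\qedhere\]
\end{proof}

\subsection{Proof of Theorem \ref{LB}}
\begin{proof}
For $\|x\|,\|x'\|\le1$, the angle between $(1,x)$ and $(1,x')$ has sine at least $\|x-x'\|/2$. By Lemma \ref{spec}(b) and (c), $\nu_1\ge c_\kappa M_1^{-4}$ and $\mu_2\ge c_\kappa hM_2^{-2}$. Neighboring normalized query points are at distance at most $h$, so Lemma \ref{spec}(a) gives $\lambda\le h$. Since $M_1M_2=N^{1/\kappa}$, after adjusting $c_\kappa$ we have
\begin{equation}\label{lam}
c_\kappa N^{-4/\kappa}h\le\lambda\le h.
\end{equation}
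In particular, \eqref{window} implies $m\ge h^{-3}$ and $\log m\le C_\kappa\log(N/h)$.

Below, $\Pi$ denotes a number of the form $C'(N\log(2/h))^{C'}$. The constant $C'$ depends only on $\kappa$ and may change between occurrences. By choosing $c$ and $C$, we can make each occurrence of $\Pi h^{1/4}$ as small as we like.

We will impose five events that depend only on the initialization, each of probability at least $0.99$. The first is $\|e_0\|^2\lesssim N$, which follows from Markov's inequality. The second is that $\|\beta_r(0)\|,\|\tau_r(0)\|\le\Pi$ for all $r$, which follows from Lemma \ref{tails}(b).

Suppose that a trajectory satisfies \eqref{slow}. The diagonal entries of $K$ are at least $1/8$, so $\eta\le8$ in the discrete case. By \eqref{lam}, there is a time $t_*$, with elapsed time at most $\Pi/h$, such that
\begin{equation}\label{goal}
\|e_{t_*}\|<\sqrt N/2.
\end{equation}
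Also $\|e_t\|\le\|e_0\|$ throughout. We consider only times up to $t_*$. For gradient descent, velocity means the increment divided by $\eta$, and a time integral means $\eta$ times a sum.

\emph{Step 1: the weights move little.} While all blocks are within distance one of initialization, $\|\beta_r\|,\|\tau_r\|\le\Pi$. By \eqref{jac}, $w_r$ then has speed at most $\Pi/\sqrt m$, and $\tilde w_{rk}$ has speed at most $\Pi/\sqrt{mp}$. Since $1/(h\sqrt m)\le h^{1/2}$, continuity or induction gives
\[\|w_r(t)-w_r(0)\|\le\omega,\qquad\|\tilde w_{rk}(t)-\tilde w_{rk}(0)\|\le\omega/\sqrt p\]
for a deterministic $\omega=\Pi h^{1/2}\le1/(2N)$.

\emph{Step 2: the row sums of the residual decay quickly.} Let $\varphi$ be the fraction of trunk neurons with $\min_j|w_r(0)^T\hat y_j|\le\omega$. Let $\tilde\varphi$ be the fraction of branch neurons with $\min_i|\tilde w_{rk}(0)^T\hat u_i|\le\omega$. Only these neurons can change their activation pattern. So on the trajectory, and on the segments between iterates, \eqref{jac} gives
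\[\|J-J^0\|_F^2\le\Pi(\omega^2+\varphi+\tilde\varphi).\]
We have $\E(\varphi+\tilde\varphi)\le2N\omega$ and $\E\|J^0(J^0)^T-K\|_F^2\lesssim N^2/m$. The third and fourth events are that these two variables are at most $100$ times their means.

Let $K_t$ be $JJ^T$ for the flow, and the matrix in \eqref{exact} for gradient descent. Then $\|K_t-K\|\le\Pi h^{1/4}$. All entries of $A_2$ and $B_2$ are $1/4+\mathcal O(h)$. Hence
\[\|K-K_*\|\le\Pi h,\qquad K_*:=\tfrac14(A_1+B_1)\otimes\mathbf1\mathbf1^T,\]
where $\mathbf1\in\R^{n_2}$ is the all-ones vector.

Let $\bar e_t=e_t\mathbf1\in\R^{n_1}$ be the vector of row sums, and let $L=\frac{n_2}4(A_1+B_1)$. The velocity of $\bar e_t$ is $-L\bar e_t$, up to an error of norm at most $\Pi h^{1/4}$. We have $L\succeq I/\Pi$ and $\|L\|=\|K_*\|\le\frac32\|K\|$. In the discrete case, these bounds and $\eta\le8$ give $\|I-\eta L\|\le1-\eta/\Pi$. In both cases, at elapsed time $s$,
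\[\|\bar e_t\|\le\Pi e^{-s/\Pi}+\Pi h^{1/4}.\]
So the time integral of $\|\bar e_t\|$ up to $t_*$ is at most $\Pi h^{-3/4}$.

\emph{Step 3: few trunk neurons ever cut the cluster.} Write $w_r=(b_r,v_r)\in\R\times\R^\kappa$. If $|b_r|>h\|v_r\|$, all the numbers $w_r^Ty_j$ have the same strict sign. In that case $\tau_r$ is an affine function on the grid, so $\langle\chi^{(2)},\tau_r\rangle=0$. Moreover, by \eqref{jac}, the velocity of $b_r$ is either $0$ or $\beta_r^T\bar e_t/\sqrt{2m}$.

By Step 2, up to and including the first time at which $|b_r|\le h\|v_r\|$, the coordinate $b_r$ moves by at most $\omega'=\Pi h^{-3/4}/\sqrt m$. Also $\|v_r(t)\|\le\|v_r(0)\|+1$. Therefore $\langle\chi^{(2)},\tau_r(t_*)\rangle=0$ unless $r$ belongs to
\[\mathcal W=\{r:\ |b_r(0)|\le h(1+\|v_r(0)\|)+\omega'\}.\]

\emph{Step 4: these neurons cannot fit the labels.} By Step 1 and Lemma \ref{alt},
\[|\langle\chi^{(2)},\tau_r(t_*)\rangle|\le h\big(1+S_{M_2}(v_r(0))\big),\qquad|\langle\chi^{(1)},\beta_r(t_*)\rangle|\le1+|\langle\chi^{(1)},\beta_r(0)\rangle|.\]
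It follows that
\[\langle z,G^{t_*}\rangle\le Y:=\frac h{\sqrt m}\sum_{r\in\mathcal W}\big(1+|\langle\chi^{(1)},\beta_r(0)\rangle|\big)\big(1+S_{M_2}(v_r(0))\big).\]
The variable $Y$ depends only on the initialization.

We bound the branch factor in two ways: by the triangle inequality, and by its second moment, using the independent signs. Lemma \ref{alt} gives
\[\E|\langle\chi^{(1)},\beta_r(0)\rangle|\le\min\big\{\sqrt p\,\E S_{M_1},\ (\E S_{M_1}^2)^{1/2}\big\}\le C_\kappa M_1^2\sqrt{\min\{p,n_1\}}.\]
The variables $\beta_r(0),b_r(0),v_r(0)$ are independent, and $\mathbb P(|b_r(0)|\le x)\le x$. Using Lemma \ref{alt} again, and then \eqref{window} and \eqref{lam}, we obtain
\begin{align*}
\E Y&\le C_\kappa h\sqrt m\,(h+\omega')N^{2/\kappa}\sqrt{\min\{p,n_1\}}\\
&\le C_\kappa'\sqrt c\,N^{1-\zeta/2+10/\kappa}+\Pi h^{1/4}.
\end{align*}
Since $10/\kappa\le\zeta/2$, this is at most $N/200$ when $c$ is small and $C$ is large.

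The fifth event is $Y\le N/2$. On it, $\langle z,e_{t_*}\rangle\ge N/2$, so $\|e_{t_*}\|\ge\sqrt N/2$. This contradicts \eqref{goal}. None of the five events depends on the trajectory or on $\eta$, and their intersection has probability at least $0.95$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{tails}
\leavevmode
\begin{enumerate}
\item[(a)] If $X$ is a sum of fixed vectors multiplied by independent uniform signs, then $\|\,\|X\|^2\|_{\psi_1}\lesssim\E\|X\|^2$.
\item[(b)] At initialization, $\|\,\|\beta_r\|^2\|_{\psi_1}\lesssim n_1$, $\|\,\|\tau_r\|^2\|_{\psi_1}\lesssim n_2$, and $\|G^0_{ij}\|_{\psi_1}\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For independent centered real variables, $\|(\sum_kX_k)^2\|_{\psi_1}\lesssim\sum_k\|X_k^2\|_{\psi_1}$ \cite[Proposition 2.6.1]{Ve}. Applying this to each coordinate and using the triangle inequality gives (a) and the bound for $\beta_r$. The bound for $\tau_r$ follows from Gaussian tails. Finally, $\sqrt m\,G^0_{ij}$ is a sum of $m$ independent centered variables of bounded $\psi_1$-norm. Bernstein's inequality \cite[Theorem 2.8.1]{Ve} gives $\mathbb P(|G^0_{ij}|>t)\le2\exp(-c\min\{t^2,t\sqrt m\})$, which proves the last bound.
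\end{proof}

\begin{lemma}[Matrix Bernstein inequality, Theorem 1.4 in \cite{Tr}]\label{bern}
Let $Y_k$ be independent centered symmetric $n\times n$ matrices with $\|Y_k\|\le R$ and $\|\sum_k\E Y_k^2\|\le v$. Then for $x>0$,
\[\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge x\Big)\le2n\exp\left(-\frac{x^2/2}{v+Rx/3}\right).\]
\end{lemma}

\begin{lemma}\label{matrix}
Let $X_1,\dots,X_M$ be independent positive semidefinite $n\times n$ matrices, where $n\le N$, with $\E\exp(\|X_k\|/b)\le2$. Put $\Sigma=\frac1M\sum_k\E X_k$. With $\ell$ and $\varepsilon$ as in \eqref{par}, with probability at least $1-\delta/(20m)$,
\[\pm\Big(\frac1M\sum_kX_k-\Sigma\Big)\preceq\frac\varepsilon8\Sigma+C\ell^3b\left(\frac1M+e^{-2\ell}\right)I.\]
\end{lemma}

\begin{proof}
Let $b'=C_2b\ell$ and $X_k'=X_kI\{\|X_k\|\le b'\}$. For a large universal $C_2$,
\[\E\|X_k-X_k'\|\le2(b'+b)e^{-b'/b}\le be^{-2\ell}\delta/(40m).\]
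By Markov's inequality, truncation changes the centered average by at most $2be^{-2\ell}$ in norm, except with probability $\delta/(40m)$.

Put $s=C_3b'\ell/(\varepsilon^2M)$, $S=\Sigma+sI$ and $Y_k=S^{-1/2}(X_k'-\E X_k')S^{-1/2}$. With $R=b'/s$, we have $\|Y_k\|\le R$ and
\[\sum_k\E Y_k^2\preceq RM\,S^{-1/2}\Sigma S^{-1/2}\preceq RM\,I.\]
Apply Lemma \ref{bern} with $x=\varepsilon M/8$. The failure probability is at most $2N\exp(-C_3\ell/192)$, which is at most $\delta/(40m)$ for large $C_3$. Otherwise the centered average of the $X_k'$ lies between $\pm\frac\varepsilon8S$. Since $\varepsilon s\lesssim\ell^3b/M$, the lemma follows.
\end{proof}

\end{document}
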